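\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ls}{\mathcal{L}}
\newcommand{\erm}{\mathrm{ERM}}
\newcommand{\Utrain}{\mathrm{U_T}}
\newcommand{\Uinf}{\mathrm{U_I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\sign}{sign}

\title{Efficient Optimal PAC Learning by a Single Run of Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

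\begin{document}
\maketitle

\begin{abstract}
\citet{hogsgaard} showed that the optimal error in realizable PAC learning can be reached in nearly linear time, with an empirical risk minimizer that is given only $550d$ examples at once, where $d$ is the VC-dimension. His learner places boosting inside a recursive subsampling scheme and then sparsifies the resulting vote.

We give a simpler proof of this theorem, in which one run of boosting is the whole learner. The analysis consists of a potential argument at a single point and the classical VC bounds at a fixed constant accuracy. It also removes a logarithmic factor from the training complexity.
\end{abstract}

\section{Introduction}

In realizable PAC learning \citep{valiant,vc}, an unknown target $c$ belongs to a class $\cH\subset\{-1,1\}^{\cX}$ of VC-dimension $d\geq1$. The learner receives a training sequence $S\sim\cD_c^m$, that is, $m$ independent examples $(x,c(x))$ with $x$ drawn from an unknown distribution $\cD$. It must output a classifier $f$ whose error $\ls_{\cD_c}(f)=\p_{x\sim\cD}[f(x)\neq c(x)]$ is small. The lower bound of \citet{ehkv} justifies the following terminology.

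\begin{definition}
A learner is an optimal PAC learner if, for all $c\in\cH$, $\cD$, $m$ and $0<\delta<1$, its output has error $O((d+\ln(1/\delta))/m)$ with probability at least $1-\delta$. The hidden constant is universal.
\end{definition}

An empirical risk minimizer ($\erm$) returns some member of $\cH$ that is consistent with its input. Its classical guarantee misses the optimum by a logarithm.

\begin{lemma}[\citealp{blumer}; see also {\citealp[Theorem 2]{simon}}]\label{lem:erm}
Let $Q$ be a distribution on examples labelled by $c\in\cH$, and let $s\geq d$ and $0<\beta<1$. With probability at least $1-\beta$ over $R\sim Q^s$, every $h\in\cH$ consistent with $R$ has error at most $2(d\log_2(2es/d)+\log_2(2/\beta))/s$ under $Q$.
\end{lemma}

\citet{hanneke} found the first optimal PAC learner, and \citet{larsen} proved that bagging is another. Both call the $\erm$ on $\Theta(m)$ examples. \citet{hogsgaard} showed that calls on $550d$ examples suffice. His proof has two layers: boosting makes the calls small, and a subsampling scheme around the booster makes the error optimal. We show that a suitable booster does both.

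We work in his cost model. Reading a number, a comparison, an arithmetic operation, rounding, $\exp$ and $\ln$ each cost one unit. A call to the $\erm$ on $s$ examples costs at most $\Utrain(s)$, and evaluating its output at one point costs at most $\Uinf\geq1$. The training complexity is the cost of producing the classifier, and the inference complexity is the cost of evaluating it at one point.

\begin{theorem}[Informal statement of Theorem~\ref{thm:main}]\label{thm:informal}
There is an optimal PAC learner that outputs a majority vote over $\cH$, has inference complexity $O\big(\ln\frac{m}{d+\ln(1/\delta)}\big)\Uinf$, and has training complexity
\[
O\left(\ln\frac{m}{\delta(d+\ln(1/\delta))}\right)\cdot\big(m+d\ln m+\Utrain(550d)+m\Uinf\big).
\]
\end{theorem}

This gives every guarantee in the main theorem of \citet{hogsgaard}, by means of a different learner. His training complexity has a further factor $\ln(m/\delta)$, and his inference complexity has a further term $\ln(1/\delta)\Uinf$. His two cost bounds hold with high probability, while those above hold on every run.

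\section{High-level proof sketch}

Write $\eps=(d+\ln(1/\delta))/m$. Boosting needs $T\approx\ln(1/\eps)$ rounds. It is easy to analyze if each round receives a fresh block of $n\approx m/T$ examples, because the current weights are then independent of the data they are applied to. But one block is too small to control sets of mass below $T\eps$, so this loses a factor $T$ in the error.

Our remedy is that \emph{the weights of $k$ rounds ago are independent of the last $k$ blocks}. In each round, for each $k=1,2,4,\dots,T$, we weight the last $k$ blocks using only what was known $k$ rounds ago. We add up these weights and use the $\erm$, on $550d$ examples drawn according to them, to find a hypothesis of weighted error at most $1/20$. The output is the majority vote of the $T$ hypotheses.

Old weights are good enough because a mistake count changes by at most one per round. A point on which the vote is about to fail has been in trouble for $\Omega(T)$ rounds. Such points are therefore sought in $\Omega(T)$ blocks, a constant fraction of all the data, and the factor $T$ disappears.

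\section{Previous work and detailed proof sketch}

\subsection{Previous work}

\paragraph{Approach of \citet{hogsgaard}:}
Following \citet{hanneke} and \citet{larsenritzert}, this proof defines about $m^{0.9}$ subsequences of $S$ by a recursion. A margin analysis of AdaBoost provides a large-margin vote on each of them. A generalization bound for the margin loss is derived from the contraction inequality and Dudley's bound on Rademacher complexity. An induction along the recursion then shows that most of the votes have a good margin on most points. Finally, a logarithmic number of voters is sampled, each from its own run of AdaBoost.

\paragraph{Approach of \citet{rawal}:}
Settling a conjecture of \citet{majthree}, they give a short proof that the majority of three independent $\erm$s is optimal. It bounds all moments of the overlap of two error sets by a weighted recursion over tuples of test points.

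\paragraph{Approach of \citet{hannekeshaeiri}:}
They bound the leave-one-out error of the vote over all subsamples by an elementary counting argument. They then pass to high probability with the martingale theorem of \citet{prefix}, which takes a further vote over prefixes of $S$, and they sparsify the result. \citet{montasser} gives a related analysis of bagging.

\medskip
These recent proofs are the simplest we know for the optimal error, but their learners call the $\erm$ on $\Theta(m)$ examples. They offer a replacement for H{\o}gsgaard's outer layer only. To reach his theorem from them, one would still run and analyze a booster in place of each $\erm$. One would also have to extend the outer argument to the boosted votes, which do not lie in $\cH$.

\paragraph{Ideas we borrow:}
From \citet{hogsgaard} we take the weak learner, which runs the $\erm$ on $550d$ draws, tests the result and retries if necessary; see also \citet{moran}. Boosting with fresh data in each round is the filtering method of \citet{schapire} and \citet{freund}. Capped exponential weights come from MadaBoost \citep{madaboost}, and summing weights along the up and down steps of one point is a standard way to analyze such boosters \citep[see also][]{impagliazzo}. Applying a VC bound under a distribution defined by earlier hypotheses is central to \citet{simon} and \citet{hanneke}. \citet{ghai} reuse examples across rounds of agnostic boosting. We have not seen the delayed weights, or their analysis, in earlier work.

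\subsection{Detailed proof sketch}

This subsection explains the choice of weights, and the proofs do not depend on it. The \emph{score} of a point after round $t$ is the number of mistakes made on it, minus $t/3$. A point misclassified by the final vote ends with score at least $T/6$. The weight with delay $k$ equals $1$ when the score is well above $k+\ln(1/\eps)$, and decays exponentially below that level.

We multiply this weight by $k$, and it is applied to $k$ blocks. A point with a large score $z$ thus has total weight about $\sum_{k\lesssim z}k^2\approx z^2$, the sum being over powers of two. The potential is the integral of the weight, so a misclassified point ends with potential $\Omega(T^3)$.

A hypothesis with small weighted error increases the expected potential only through sampling error. Each of the windows of $k$ blocks miscounts by an additive $O(d+\ln(1/\delta))=O(\eps m)$, whatever its length. The expected final potential is therefore of order at most $\frac1n\sum_{t}\sum_k k\cdot\eps m\approx\eps T^3$, and the error is $O(\eps)$.

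\paragraph{Summary of our contribution:}
One potential argument gives both the convergence of boosting and the optimal error. There is no outer layer, and with it go the induction (or the moment recursion, or the leave-one-out and martingale steps), the margin bound and the sparsification. From learning theory we import only two classical bounds, at the fixed accuracies $1/20$ and $1/240$.

\paragraph{Use of randomness:}
The learner reads $550d$ uniform variables from $[0,1]$ for each call to the $\erm$, at unit cost each, and uses no other randomness.

\paragraph{Structure of the paper:}
Section~\ref{sec:notation} fixes notation. Section~\ref{sec:learner} derives the theorem from two lemmas, which are proved in Sections~\ref{sec:potential} and~\ref{sec:sample}.

\section{Notation and Preliminaries}\label{sec:notation}

As in \citet{hogsgaard}, $\cX$ and $\cH$ are countable, which settles all questions of measurability. We write $\ell_h(x)=\ind\{h(x)\neq c(x)\}$ and $a_+=\max\{a,0\}$, and $\ls_Q(h)$ is the error of $h$ under a distribution $Q$ on examples. The expectation $\e_x$ is over $x\sim\cD$ alone. A sum over $x\in S$ runs over the points of the sequence $S$ with multiplicity. Logarithms inside $O(\cdot)$ are read as at least $1$, and ties in a vote are broken arbitrarily.

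Besides Lemma~\ref{lem:erm}, we use uniform convergence at one fixed accuracy.

\begin{lemma}[\citealp{vc}; see also {\citealp[Theorem 6.8]{ssbd}}]\label{lem:vc}
There is a universal constant $C_0$ with the following property. Let $Q$ be a distribution on examples labelled by $c$, let $v>0$, and let $J\geq C_0(d+v)$ be an integer. With probability at least $1-e^{-v}$ over $R\sim Q^J$, every $h\in\cH$ satisfies $J\ls_Q(h)-\sum_{x\in R}\ell_h(x)\leq J/240$.
\end{lemma}

Bernstein's inequality says that a binomial variable $J$ with mean $\mu$ has $|J-\mu|\leq\sqrt{2\mu v}+2v/3$ with probability at least $1-2e^{-v}$. Since $\sqrt{2\mu v}\leq\mu/240+120v$, it gives
\begin{equation}\label{eq:bernstein}
\p\big[\,|J-\mu|>\mu/240+240v\,\big]\leq 2e^{-v}\qquad\text{for all }v>0.
\end{equation}

\section{Efficient Optimal PAC Learner}\label{sec:learner}

Let $\eps=(d+\ln(1/\delta))/m$. If $\eps>1/3000$, every classifier has error at most $3000\eps$, and the learner returns the $\erm$ of $550d$ copies of the first example. Assume from now on that $\eps\leq1/3000$.

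Let $T$ be the power of two with $80\ln(1/\eps)\leq T<160\ln(1/\eps)$, let $\cK=\{1,2,4,\dots,T\}$, and let $n=\lfloor m/(2T)\rfloor$. Since $2T<320\ln(1/\eps)\leq1/\eps\leq m$, we have $n\geq1$ and $m\leq4Tn$. Cut the first $2Tn$ examples into blocks $B_{1-T},\dots,B_T$ of length $n$. Throughout, $t$ ranges over $1,\dots,T$ and $k$ over $\cK$. The \emph{window} $S_{t,k}$ is the concatenation of the $k$ blocks $B_{t-k+1},\dots,B_t$.

Given hypotheses $h_1,h_2,\dots$, let $M_j(x)=\sum_{i=1}^{j}\ell_{h_i}(x)$ count the mistakes at $x$, with $M_j=0$ for $j\leq0$. The \emph{weight in round $t$ with delay $k$} is
\[
g_{t,k}(x)=\phi\big(M_{t-k}(x)-t/3-k\big),\qquad\text{where}\quad\phi(z)=\min\{1,\ \eps(3/2)^z\}.
\]

The first lemma is deterministic. It says that wherever the vote fails, the weighted mistakes are far above a rate of $1/16$.

\begin{lemma}\label{lem:potential}
For all hypotheses $h_1,\dots,h_T$ and all $x\in\cX$,
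\[
T^3\Big(10^{-4}\,\ind\{M_T(x)\geq T/2\}-\eps\Big)\leq\frac{16}{3}\sum_{t,k}k^2g_{t,k}(x)\Big(\ell_{h_t}(x)-\frac1{16}\Big).
\]
\end{lemma}

The second lemma passes from a weighted error of $1/20$ on a sample to a weighted error of $1/16$ under $\cD$. The additive cost does not depend on the size of the sample.

\begin{lemma}\label{lem:sample}
There is a universal constant $C_1$ with the following property. Fix $g:\cX\to(0,1]$ and $N\geq1$, and for $S'\sim\cD_c^N$ let
\[
\xi(g,S')=\sup_{h\in\cH}\bigg\{N\,\e_x\Big[g(x)\Big(\ell_h(x)-\frac1{16}\Big)\Big]-\sum_{x\in S'}g(x)\Big(\ell_h(x)-\frac1{20}\Big)\bigg\}.
\]
Then $\e\big[(\xi(g,S')/C_1-d-u)_+\big]\leq e^{-u}$ for every $u\geq0$.
\end{lemma}

The learner $\cA$ is Algorithm~\ref{alg:learner}, run with a budget of $b=\lceil4T+4\ln(2/\delta)\rceil$ calls to the $\erm$. If it needs more calls, it stops and returns the last hypothesis it found.

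\begin{algorithm}[H]
\caption{Boosting with delayed weights}\label{alg:learner}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Set all weights to $0$. For each $k\in\cK$, add $k\,g_{t,k}(x)$ to the weight of each $(x,y)$ in $S_{t,k}$.
\State Normalize the weights to a distribution $Q_t$ on the training examples.
\Repeat
\State $h_t\gets\erm(550d\text{ independent draws from }Q_t)$
\Until{$\ls_{Q_t}(h_t)\leq1/20$}
\EndFor
\State \Return $f=\sign(h_1+\dots+h_T)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds for every class $\cH$ of VC-dimension $d$, every $\erm$ for $\cH$, and all $c\in\cH$, $\cD$, $m\geq1$ and $0<\delta<1$. Let $\eps=(d+\ln(1/\delta))/m$. With probability at least $1-\delta$ over $S\sim\cD_c^m$ and the randomness of $\cA$, the output of $\cA$ has error at most $C\eps$. On every run, the $\erm$ is called only on sequences of length $550d$, the output is a majority vote of at most $\max\{1,160\ln(1/\eps)\}$ members of $\cH$, the inference complexity is $O(\ln(1/\eps))\Uinf$, and the training complexity is
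\[
O\Big(\ln\frac{1}{\delta\eps}\Big)\cdot\big(m+d\ln m+\Utrain(550d)+m\Uinf\big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $\eps>1/3000$ is immediate, so let $\eps\leq1/3000$.

\emph{Cost.} We store $M_j(x)$ for all training points $x$ and all completed rounds $j$. The windows of one round have total length $\sum_k kn<2Tn\leq m$, so $Q_t$ and its cumulative sums cost $O(m)$. Each attempt to find $h_t$ consists of $550d$ draws by binary search, one call to the $\erm$, one evaluation of the result on $S$, and $O(m)$ operations to test it and update the counts. There are $T\leq b$ rounds and at most $b=O(\ln(1/(\delta\eps)))$ attempts, which gives the training complexity. The output has at most $T$ voters, which gives the inference complexity.

It remains to show that Algorithm~\ref{alg:learner}, run with no budget, makes at most $b$ calls and has error at most $C\eps$, each with probability at least $1-\delta/2$.

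\emph{Number of calls.} Apply Lemma~\ref{lem:erm} with $s=550d$ and $\beta=1/2$. Since $2(\log_2(1100e)+2)/550<1/20$, each attempt succeeds with probability at least $1/2$, given the past. The number $G_t$ of calls in round $t$ therefore satisfies $\e[(4/3)^{G_t}\mid\text{past}]\leq\sum_{j\geq1}2^{-j}(4/3)^j=2$. By Markov's inequality and $(3/4)^4<1/e$,
\[
\p\Big[\sum_tG_t>b\Big]\leq2^T(3/4)^b\leq\delta/2.
\]

\emph{Error.} Let $\xi_{t,k}=\xi(g_{t,k},S_{t,k})$. The test passed by $h_t$ says exactly that
\[
\sum_kk\sum_{x\in S_{t,k}}g_{t,k}(x)\Big(\ell_{h_t}(x)-\frac1{20}\Big)\leq0.
\]
As $h_t\in\cH$ and $S_{t,k}$ has length $kn$, the definition of $\xi_{t,k}$ turns this into
\[
n\sum_kk^2\,\e_x\Big[g_{t,k}(x)\Big(\ell_{h_t}(x)-\frac1{16}\Big)\Big]\leq\sum_kk\,\xi_{t,k}.
\]
The vote $f$ can err at $x$ only if $M_T(x)\geq T/2$. Applying $\e_x$ to Lemma~\ref{lem:potential} thus gives
\begin{equation}\label{eq:error}
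T^3\big(10^{-4}\ls_{\cD_c}(f)-\eps\big)\leq\frac{16}{3n}\sum_{t,k}k\,\xi_{t,k}.
\end{equation}

Round $j$ puts no weight on blocks after $B_j$. Hence $g_{t,k}$ is determined by the blocks up to $B_{t-k}$ and the randomness of the rounds up to $t-k$, and so it is independent of $S_{t,k}$. Put $u=\ln(2/\delta)$ and $Y_{t,k}=(\xi_{t,k}/C_1-d-u)_+$. Lemma~\ref{lem:sample}, applied conditionally on $g_{t,k}$, gives $\e[Y_{t,k}]\leq\delta/2$. By Markov's inequality, $\sum_{t,k}kY_{t,k}\leq\sum_{t,k}k$ with probability at least $1-\delta/2$. On this event,
\[
\sum_{t,k}k\,\xi_{t,k}\leq C_1(d+u+1)\sum_{t,k}k\leq C_1\cdot3\eps m\cdot2T^2\leq24C_1\eps nT^3,
\]
where we used $\eps m=d+\ln(1/\delta)\geq1$ and $m\leq4Tn$. By \eqref{eq:error}, $\ls_{\cD_c}(f)\leq10^4(1+128C_1)\,\eps$.
\end{proof}

\section{Potential of a Single Point}\label{sec:potential}

We compare the total weight of a point with a function $\psi$ of its current score, and use the integral of $\psi$ as the potential.

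\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Fix $x$ and drop it from the notation. Define
\[
Z_t=M_t-t/3,\qquad W_t=\sum_kk^2g_{t,k},\qquad\psi(z)=\sum_kk^2\phi(z-k),
\]
with $Z_0=0$. Like $\phi$, the function $\psi$ is positive and nondecreasing, and $\psi(z+1)\leq\frac32\psi(z)$.

Consider round $t$ and put $z=M_{t-1}-t/3$. Since $M_{t-1}-k\leq M_{t-k}\leq M_{t-1}$, we have $\phi(z-2k)\leq g_{t,k}\leq\phi(z-k)$. Also $g_{t,1}=\phi(z-1)$. Therefore
\[
W_t\ \leq\ \psi(z)=\phi(z-1)+\sum_{k\leq T/2}(2k)^2\phi(z-2k)\ \leq\ 5W_t.
\]
The score starts the round at $Z_{t-1}=z+1/3$. If $h_t$ is correct, then $Z_t=z$ and $\int_{Z_{t-1}}^{Z_t}\psi\leq-\frac13\psi(z)\leq-\frac13W_t$. If $h_t$ is wrong, then $Z_t=z+1$ and $\int_{Z_{t-1}}^{Z_t}\psi\leq\frac23\psi(z+1)\leq\psi(z)\leq5W_t$. In both cases the bound equals $\frac{16}{3}W_t(\ell_{h_t}-\frac1{16})$. Summing over $t$,
\[
\int_0^{Z_T}\psi\ \leq\ \frac{16}{3}\sum_tW_t\Big(\ell_{h_t}-\frac1{16}\Big).
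\]

It remains to bound the integral from below. We always have $Z_T\geq-T/3$, and $\psi\leq2\eps T^2$ on $(-\infty,0]$, so the integral is at least $-\eps T^3$. Now suppose $M_T\geq T/2$, so that $Z_T\geq T/6$. We have $\phi(T/32)=1$, because $T/32\geq\frac52\ln(1/\eps)$ and $(3/2)^{5/2}>e$. The term $k=T/32\in\cK$ then shows that $\psi\geq(T/32)^2$ on $[T/16,\infty)$. So the integral is at least $(T/6-T/16)(T/32)^2\geq10^{-4}T^3$.
\end{proof}

\section{Properties of a Weighted Sample}\label{sec:sample}

Rejection sampling turns the weighted sample into an ordinary one, and the gap between $1/20$ and $1/16$ absorbs all deviations that are proportional to its size.

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Form $R$ by keeping each example $(x,y)$ of $S'$ independently with probability $g(x)$. Its length $J$ is binomial with mean $\mu=N\e_x[g(x)]$. Given $J$, we have $R\sim Q^J$, where $Q$ gives $(x,c(x))$ mass proportional to $g(x)\cD(x)$. Let
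\[
\xi'=\sup_{h\in\cH}F(h),\qquad\text{where}\quad F(h)=\mu\Big(\ls_Q(h)-\frac1{16}\Big)-\sum_{x\in R}\Big(\ell_h(x)-\frac1{20}\Big).
\]
Then $\xi(g,S')=\sup_h\e[F(h)\mid S']\leq\e[\xi'\mid S']$, so by Jensen's inequality it is enough to prove the lemma for $\xi'$. We show that $\p[\xi'>C_1(d+w)]\leq e^{-w}$ for all $w\geq0$. Integrating this over $w\geq u$ finishes the proof.

Let $v=w+\ln3$. With probability at least $1-3e^{-v}=1-e^{-w}$, we have both
\[
|J-\mu|\leq\frac{\mu}{240}+240v
\qquad\text{and}\qquad
\sup_{h\in\cH}\Big(J\ls_Q(h)-\sum_{x\in R}\ell_h(x)\Big)\leq\frac{J}{240}+C_0(d+v).
\]
The first bound is \eqref{eq:bernstein}. The second is trivial if $J<C_0(d+v)$, and otherwise follows from Lemma~\ref{lem:vc} conditionally on $J$. Since $\frac1{16}=\frac1{20}+\frac3{240}$, on this event every $h\in\cH$ satisfies
\begin{align*}
F(h)&=(\mu-J)\Big(\ls_Q(h)-\frac1{20}\Big)+\Big(J\ls_Q(h)-\sum_{x\in R}\ell_h(x)\Big)-\frac{3\mu}{240}\\
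&\leq2|J-\mu|-\frac{2\mu}{240}+C_0(d+v)\ \leq\ (480+C_0)(d+v).
\end{align*}
As $d\geq1$, we have $d+v\leq3(d+w)$, so $C_1=3(480+C_0)$ works.
\end{proof}

\end{document}
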